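\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ai}{a_\infty}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{\LARGE \bf Asymptotic analysis of threshold models with one radical agent on regular and general networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A threshold model of collective action is studied, in which the thresholds evolve by averaging with a self-confidence weight $\beta$, and one radical agent faces $n-1$ equally reluctant ordinary agents. Garulli and Giannitrapani described its limiting behavior on complete, star and ring graphs. Here the analysis is extended to general connected undirected graphs. For the weighted activity level and $\beta\ge1$, the limit is found exactly on every regular graph: unless the radical persuades nobody, it is the two-neighbor bootstrap closure of a set determined by the linear threshold dynamics. For the same activity level, the self-confidence needed to exclude persistent oscillations on all graphs with $n$ agents is shown to be of order $n^{1/3}$, with upper and lower bounds matching up to a constant factor. Finally, for both the weighted and the uniform activity level and all parameter values, the actions eventually have period one or two, and they deviate from period two only $O(n^2)$ times.
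\end{abstract}

\section{Introduction}

Whether one determined individual can mobilize a community depends on two processes that run at the same time. People react to what their acquaintances do, and their willingness to react changes as they exchange opinions. The standard description of the second process is the averaging model of DeGroot \cite{DG}. The first is the subject of threshold models, which go back to Granovetter \cite{Gr}.

Threshold models with constant thresholds are well understood on undirected graphs. The actions eventually have period at most two \cite{GO}, and on unweighted graphs this happens within $O(n^2)$ steps \cite{GFP,ADO}. If actions are irreversible, the final active set is a closure of the initial one, as in bootstrap percolation \cite{CLR} and in the diffusion of innovations \cite{AOY}. Time-varying thresholds are allowed in the mean-field recursion of \cite{RCF}, and cascades in a different model coupling opinions and actions are studied in \cite{MCV}.

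In \cite{Ha}, Hassanpour combined the two processes by letting the thresholds follow the DeGroot rule. This model was solved on stars, rings and infinite paths in \cite{LHTM}. Garulli and Giannitrapani \cite{GG} added a self-confidence parameter $\beta$ and two ways of measuring the activity of the neighbors, called weighted (WAL) and uniform (UAL). For one radical agent among ordinary agents with initial threshold $\tau$, they obtained the limiting actions on complete graphs, on stars, and on odd rings with $\beta\ge1$. Theirs is the work closest to the present one. Its proofs use explicit expressions of the thresholds for each topology, and other networks are examined by simulation.

This paper keeps the model and the initial condition of \cite{GG}, and removes the restriction to three topologies. There are three contributions.

First, in the WAL setting with $\beta\ge1$, the limit is determined on every connected regular graph and for every $\tau$ (Theorem~\ref{th:wal}). Under a stronger lower bound on $\beta$, the radical may have a different degree from the others. One formula thus covers the complete graph for $\beta\ge1$, the star for $\beta\ge\sqrt{n-1}$ and the ring for $\beta\ge1$, together with graphs that have no symmetry at all. For $\beta\ge2$, the method also locates the critical value of $\tau$ of each ordinary agent on any connected graph, within a factor that tends to one as $\beta$ grows (Theorem~\ref{th:sandwich}). The UAL counterpart on regular graphs needs one more condition, which holds on complete graphs and rings (Theorem~\ref{th:ual}).

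Second, in the WAL setting the actions converge on every connected graph with maximum degree $\Delta$ as soon as $\beta\ge\Delta^{1/3}+2$. The exponent is optimal: for large $n$ and every $\beta\le n^{1/3}/11$, some network of $n$ agents oscillates forever on an interval of values of $\tau$ (Theorem~\ref{th:cube}).

Third, in both settings and for all $\beta$ and $\tau$, the only possible limits on a connected graph are equilibria and cycles of length two (Theorem~\ref{th:period}). It is noted in \cite{GG} that the transient can be arbitrarily long. Nevertheless, the number of deviations from period two is $O(n^2)$, uniformly in the parameters.

Section~\ref{sec:form} recalls the model. Regular graphs are treated in Section~\ref{sec:reg} and general graphs in Section~\ref{sec:gen}. Section~\ref{sec:concl} lists the cases that remain open.

\section{Problem formulation}
\label{sec:form}

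The agents are the vertices $\V=\{1,\dots,n\}$, $n\ge2$, of a connected undirected simple graph with adjacency matrix $A$. The set of neighbors of $i$ is $\N_i$; unlike in \cite{GG}, it does not contain $i$. The degree of $i$ is $d_i=|\N_i|$, and $\delta$ and $\Delta$ are the minimum and maximum degrees. Given $\beta>0$, put $w_i=\beta+d_i$. Let $b=\beta$ in the \emph{Weighted Activity Level} (WAL) setting and $b=1$ in the \emph{Uniform Activity Level} (UAL) setting. The stochastic matrices $F$ and $G$ have entries
$$
f_{ij}=\frac{(\beta I+A)_{ij}}{\beta+d_i},\qquad g_{ij}=\frac{(bI+A)_{ij}}{b+d_i}.
$$
The thresholds $\theta(t)\in[0,1]^n$ and the actions $a(t)\in\{0,1\}^n$ obey
\begin{equation}
\label{eq:sys}
\theta(t+1)=F\theta(t),\qquad a(t+1)=\phi\big(Ga(t)-F\theta(t)\big),
\end{equation}
where $\phi$ maps nonnegative entries to $1$ and negative entries to $0$. Agent $1$ is the \emph{radical} and the others are \emph{ordinary}:
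\begin{equation}
\label{eq:ic}
\theta(0)=[0,\tau,\dots,\tau]',\qquad a(0)=[1,0,\dots,0]',\qquad 0<\tau<1 .
\end{equation}
All the results below concern system \eqref{eq:sys} with initial condition \eqref{eq:ic}. The limit of $a(t)$, when it exists, is denoted by $\ai$. The indicator vector of $S\subseteq\V$ is $\1_S$, and $\1=\1_\V$. Agent $i$ is \emph{active} at time $t$ if $a_i(t)=1$, and it \emph{withdraws} at time $t$ if $a_i(t-1)=1$ and $a_i(t)=0$.

Set $u_i(t)=(F^t)_{i1}$, so that $\theta_i(t)=\tau(1-u_i(t))$. Let $m_i(t)$ be the number of active neighbors of $i$. For $t\ge1$, the update rule reads
\begin{equation}
\label{eq:rule}
a_i(t)=1\iff b\,a_i(t-1)+m_i(t-1)\ \ge\ x_i(t):=(b+d_i)\,\theta_i(t).
\end{equation}
The left-hand side of the inequality is called the \emph{input} of $i$ at time $t$. Since $0<\theta_i(t)\le\tau$ for $t\ge1$, the action vectors $0$ and $\1$ are equilibria.

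Some standard properties of averaging will be used. The quantity $\max_i u_i(t)$ is nonincreasing, and hence $\min_i\theta_i(t)$ is nondecreasing. Moreover,
\begin{equation}
\label{eq:rev}
w_i(F^t)_{ij}=w_j(F^t)_{ji},\qquad \sum_i w_iu_i(t)=w_1,\qquad \lim_{t\to\infty}u_i(t)=\frac{w_1}{\sum_j w_j}.
\end{equation}

\section{Regular graphs}
\label{sec:reg}

For $S\subseteq\V$, let $\cl(S)$ be the set obtained from $S$ by repeatedly adding any agent that has at least two neighbors in the current set. This is the two-neighbor bootstrap closure. It is the smallest superset of $S$ in which no outside agent has two neighbors. For $\sigma>0$, define
$$
H(\sigma)=\{i\in\V:\ \theta_i(t)\le\sigma\text{ for some }t\ge0\}.
$$
This set contains the radical and does not depend on the actions. The first two lemmas hold on every connected graph and in both settings.

\begin{lemma}
\label{lem:bounds}
Let $\beta\ge1$.
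\begin{itemize}
\item[i)] For $j\ne i$ and $t\ge0$ one has $(F^t)_{ji}\le\frac12$. Hence $H(\sigma)\ne\{1\}$ implies $\tau\le2\sigma$.
\item[ii)] On a $d$-regular graph, $u_j(t)\le\frac1{d+1}$ for $j\ne1$. Hence $H(\sigma)\ne\{1\}$ implies $\tau\le\frac{d+1}{d}\sigma$.
\item[iii)] Suppose $H(\frac1{\beta+1})\ne\{1\}$. If $d_1\ge\beta^2$, then $u_j(t)\le\frac1{\beta+1}$ for $j\ne1$, and $\tau\le\frac1\beta$. If $d_1\le\beta^2$, then $\tau w_1\le1+\sqrt{d_1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $j\ne i$ and $1\le\delta_0\le\delta$, and let $z_t=(F^t)_{ji}$. Then $z_0=0$ and
$$
z_{t+1}=\sum_l(F^t)_{jl}f_{li}\le\frac{\beta}{w_i}\,z_t+\frac{1-z_t}{\beta+\delta_0}.
$$
When the right-hand side is nonincreasing in $z_t$, it is at most its value at $0$. When it is nondecreasing, $z_t$ cannot exceed its fixed point. Therefore
\begin{equation}
\label{eq:two}
z_t\le\frac1{\beta+\delta_0}\ \text{ if }\ \frac\beta{w_i}\le\frac1{\beta+\delta_0},\qquad
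z_t\le\frac{w_i}{w_i+d_i(\beta+\delta_0)}\ \text{ if }\ \frac\beta{w_i}\ge\frac1{\beta+\delta_0}.
\end{equation}
Item i) follows with $\delta_0=1$, because $w_i\le d_i(\beta+1)$. Item ii) follows with $\delta_0=d$.

For iii), take $i=1$ and $\delta_0=1$. The two cases in \eqref{eq:two} become $d_1\ge\beta^2$ and $d_1\le\beta^2$. By assumption, $\tau(1-u_j(t))\le\frac1{\beta+1}$ for some $j\ne1$ and some $t$. In the first case this gives $\tau\le1/\beta$. In the second, put $r=w_1/(\beta+1)$. Then $u_j(t)\le r/(r+d_1)$, and so $\tau w_1\le r+r^2/d_1$. Finally $r\le\sqrt{d_1}$, since this inequality is equivalent to $(\sqrt{d_1}-1)(\beta-\sqrt{d_1})\ge0$.
\end{proof}

The next lemma shows that, in the absence of withdrawals, a threshold never becomes small before the action has arrived nearby. The idea of tracing a small threshold backwards in time is used for the ring in \cite[Lemma~5 and Theorem~5]{GG}.

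\begin{lemma}
\label{lem:closure}
Let $\beta\ge1$, and let $0<\sigma^-\le\frac1{b+d_i}\le\sigma^+$ for every ordinary agent $i$.
\begin{itemize}
\item[i)] No agent outside $\cl(H(\sigma^+))$ is ever active.
\item[ii)] If no agent ever withdraws, then every agent in $\cl(H(\sigma^-))$ is eventually active.
\end{itemize}
\end{lemma}

\begin{proof}
i) Consider the first time $t$ at which an agent $i\notin\cl(H(\sigma^+))$ is active. This agent is ordinary and its input is at most $1$. However, $x_i(t)>(b+d_i)\sigma^+\ge1$, a contradiction.

ii) It is first shown by induction on $t$ that
$$
\theta_i(t)\le\sigma^-\ \text{ and }\ \theta_i(t)<\tau\quad\Longrightarrow\quad a_i(t)=1 .
$$
The radical is always active, and it is the only agent concerned at $t=0$. Let an ordinary agent $i$ satisfy the premise at time $t\ge1$. As $\theta_i(t)$ is an average, some $j\in\N_i\cup\{i\}$ has $\theta_j(t-1)\le\theta_i(t)$. Then $j$ is active at time $t-1$, and the input of $i$ is at least $1\ge x_i(t)$.

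If $\sigma^-<\tau$, the second condition of the premise follows from the first. If $\sigma^-\ge\tau$, every agent satisfies both for large $t$, by \eqref{eq:rev}. In either case the final active set contains $H(\sigma^-)$. If $H(\sigma^-)=\{1\}$, nothing more is needed. Otherwise, Lemma~\ref{lem:bounds} gives $\tau\le2\sigma^-$, so $x_i(t)\le2$ for all ordinary $i$ and all $t$. Two active neighbors then suffice for activation, and the final active set contains the closure.
\end{proof}

In the rest of this section, all ordinary agents have the same degree $d$, and
$$
w=\beta+d,\qquad \sigma=\frac1{b+d},\qquad H=H(\sigma).
$$
When $H\ne\{1\}$, let $t_0$ be the first time $t\ge1$ at which $\theta_j(t)\le\sigma$ for some ordinary $j$. Such a $j$ can be chosen in $\N_1$. Indeed, at $t=1$ the neighbors of the radical have the smallest ordinary thresholds. If $t_0\ge2$, the threshold at time $t_0$ of any other ordinary agent is an average of numbers larger than $\sigma$.

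On regular graphs, the absence of withdrawals can be checked at the single time $t_0$.

\begin{lemma}
\label{lem:persist}
Let the graph be $d$-regular, $\beta\ge1$ and $H\ne\{1\}$. In both settings:
\begin{itemize}
\item[i)] if $\theta_1(t_0)\le b\sigma$, then no agent ever withdraws;
\item[ii)] if $t_0=1$ or $\beta\le1+\frac1d$, then $\theta_1(t_0)\le\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $j\in\N_1$ with $\theta_j(t_0)\le\sigma$.

i) For $1\le t<t_0$ the ordinary thresholds exceed $\sigma$, while $\min_i\theta_i(t)\le\theta_j(t_0)\le\sigma$. Hence $\theta_1(t)\le\sigma$ and $a(t)=a(0)$. At time $t_0$ the radical is active by assumption, $j$ is active, and all active ordinary agents lie in $\N_1$. Thus every active agent has an active neighbor.

By Lemma~\ref{lem:bounds}, $x_i(t)\le2\le b+1$ for all $i$ and $t$, so an active agent with an active neighbor stays active. A newly activated agent is adjacent to one of these agents. By induction, every active agent has an active neighbor at all times $t\ge t_0$, and nobody withdraws.

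ii) If $t_0=1$, then $u_1(1)=\beta/w\ge1/w=u_j(1)$ and the claim follows. Let $t_0\ge2$ and $\beta\le1+1/d$. Then
\begin{equation}
\label{eq:record}
u_j(t_0)>u_j(1)=1/w .
\end{equation}
On a regular graph $\sum_iu_i(t)=1$, and
\begin{equation}
\label{eq:closed}
w\,u_i(t+1)=(\beta-1)u_i(t)+\sum_{l\in\N_i\cup\{i\}}u_l(t).
\end{equation}
Put $S=\N_j\cup\{j\}$. If $S=\N_1\cup\{1\}$, then \eqref{eq:closed} yields $u_1(t)-u_j(t)=((\beta-1)/w)^t\ge0$, and the claim holds.

Suppose that the two sets differ. Both have $d+1$ elements. So the radical has a neighbor outside $S$, and there is $z\in S\setminus(\N_1\cup\{1\})$. Agent $z$ has at most $d-1$ neighbors in $S$, hence it also has one outside $S$. Let $\mu(t)=\sum_{l\notin S}u_l(t)$. Applying Lemma~\ref{lem:bounds}~ii) to the $d-1$ agents of $S\setminus\{1,z\}$, one gets for $t\ge0$
$$
w\,\mu(t+1)\ \ge\ \mu(t)+u_1(t)+u_z(t)\ \ge\ 1-\frac{d-1}{d+1}\ \ge\ \frac1d\ \ge\ \beta-1 .
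$$
By \eqref{eq:closed}, $w\,u_j(t+1)=(\beta-1)u_j(t)+1-\mu(t)$. This is at most $1$ whenever $t\ge1$ and $u_j(t)\le1/w$. Hence $u_j(t)\le1/w$ for all $t\ge1$, which contradicts \eqref{eq:record}.
\end{proof}

\subsection{Weighted activity level}

\begin{theorem}
\label{th:wal}
Consider the WAL setting on a connected graph whose ordinary agents all have degree $d$. Assume one of the following:
\begin{itemize}
\item[a)] $d_1=d$ and $\beta\ge1$;
\item[b)] $d_1=n-1$ and $\beta(\beta+d-1)\ge n-1$;
\item[c)] $\beta\ge1+\sqrt{d_1}$.
\end{itemize}
Let $\tau\in(0,1)$ and $H=H(\frac1{\beta+d})$.
\begin{itemize}
\item[i)] If $H\ne\{1\}$, then no agent ever withdraws and $\ai=\1_{\cl(H)}$.
\item[ii)] If $H=\{1\}$ and $\sup_t\theta_1(t)\le\frac{\beta}{\beta+d_1}$, then $a(t)=a(0)$ for all $t$.
\item[iii)] If $H=\{1\}$ and $\sup_t\theta_1(t)>\frac{\beta}{\beta+d_1}$, then $\ai=0$.
\end{itemize}
\end{theorem}

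\begin{proof}
Each assumption implies $\beta\ge1$, so Lemma~\ref{lem:closure} applies with $\sigma^-=\sigma^+=\sigma$. If $H=\{1\}$, no ordinary agent is ever active. The radical then stays active as long as $\theta_1(t)\le\beta/w_1$, and the equilibrium $0$ is reached if this fails. This proves ii) and iii). For i), it suffices to exclude withdrawals.

Under a), if $\beta\ge1+1/d$, Lemma~\ref{lem:bounds}~ii) gives $\theta_1(t_0)\le\tau\le\beta\sigma$. If $\beta\le1+1/d$, Lemma~\ref{lem:persist}~ii) gives $\theta_1(t_0)\le\sigma\le\beta\sigma$. In both cases Lemma~\ref{lem:persist}~i) applies.

Under b), the ordinary agents share one threshold $\theta_2(t)$. A direct computation gives $\theta_2(t)-\theta_1(t)=\tau\lambda^t$, where $\lambda=\beta/w_1-1/w\ge0$. For $t\le t_0$, therefore,
$$
\theta_1(t)=\min_i\theta_i(t)\le\theta_2(t_0)\le\sigma\le\beta/w_1 .
$$
The radical is thus active up to and including time $t_0$, when all the other agents become active and the equilibrium $\1$ is reached.

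Under c), Lemma~\ref{lem:bounds}~i) gives $x_i(t)\le2\le\beta$ for ordinary $i$, and Lemma~\ref{lem:bounds}~iii) gives $x_1(t)\le1+\sqrt{d_1}\le\beta$. By \eqref{eq:rule}, nobody withdraws.
\end{proof}

If the inequality in b) is strict, the thresholds tend strictly monotonically to $\tau q$, with $q=\frac{(n-1)w}{w_1+(n-1)w}$. The three regimes are then separated by $\tau=1/(wq)$ and $\tau=\beta/(w_1q)$. For $d=n-1$ and $d=1$, these are the boundaries in Theorems~1~i) and 3~i) of \cite{GG}. On a ring, $H$ is an arc centered at the radical. For odd $n$ it equals its closure, which gives the patterns of \cite[Theorem~5]{GG}. Even rings are now covered too.

The closure plays no role in the topologies of \cite{GG}, but it matters in general. Take a square grid on a torus of side at least $5$, with $\beta=1$ and $\tau=1/4$. Then $H=\{i:u_i(t)\ge1/5\text{ for some }t\}$ consists of the radical and its four neighbors, whereas the final active set is a $3\times3$ block.

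\begin{corollary}
\label{cor:window}
Consider the WAL setting on a connected $d$-regular graph, with $\beta\ge1$.
\begin{itemize}
\item[-] If $\tau<\frac{n}{n-1}\,\frac1{\beta+d}$, then $\ai=\1$.
\item[-] If $\tau>\frac{d+1}{d}\,\frac1{\beta+d}$, then no ordinary agent is ever active.
\end{itemize}
In particular, if $\beta\ge1$ and $\tau$ give $\ai=\1$ on the complete graph, they do so on every connected regular graph with the same number of agents.
\end{corollary}

\begin{proof}
In the first case $H=\V$ by \eqref{eq:rev}. In the second, $H=\{1\}$ by Lemma~\ref{lem:bounds}~ii). The second bound for $d=n-1$ is smaller than the first bound for any $d<n-1$, which gives the last claim.
\end{proof}

It was observed in \cite{Ha,LHTM,GG} that full connectivity may hinder mobilization. By Corollary~\ref{cor:window}, in the WAL setting with $\beta\ge1$ no regular network is harder to mobilize than the complete one.

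\begin{remark}
The bound $\beta\ge1$ in a) cannot be lowered. Given $\beta<1$, take the complete bipartite graph $K_{d,d}$ with $d$ so large that $\beta<1-1/w$, and let $\tau=1/w$. For $t\ge1$ one has $u_i(t)\le1/w$, hence $\beta<x_i(t)\le1$. The two sides are then active in turn forever, although $H=\V$.
\end{remark}

\subsection{Uniform activity level}

\begin{theorem}
\label{th:ual}
Consider the UAL setting on a connected $d$-regular graph, with $\beta\ge1$, and let $H=H(\frac1{d+1})$.
\begin{itemize}
\item[i)] If $H\ne\{1\}$ and $\theta_1(t_0)\le\frac1{d+1}$, then $\ai=\1_{\cl(H)}$. The condition on $\theta_1(t_0)$ always holds on complete graphs and rings, on vertex-transitive graphs with $\beta\ge d$, and on all regular graphs with $\beta\le1+\frac1d$.
\item[ii)] If $H=\{1\}$ and $\sup_t\theta_1(t)\le\frac1{d+1}$, then $a(t)=a(0)$ for all $t$. This can occur only for $\tau=\frac{n}{(n-1)(d+1)}$.
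\item[iii)] If $H=\{1\}$ and $\sup_t\theta_1(t)>\frac1{d+1}$, then $\ai=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Items ii) and iii) are obtained as in Theorem~\ref{th:wal}. In case ii), $\theta_1(t)\le\sigma<\theta_2(t)$ for all $t$, so the common limit $\frac{n-1}{n}\tau$ equals $\sigma$.

The formula in i) follows from Lemmas~\ref{lem:closure} and \ref{lem:persist}~i), and the case $\beta\le1+1/d$ is Lemma~\ref{lem:persist}~ii). For the other cases it is enough to show that $u_1(t)\ge u_j(t)$ for all $j$ and $t$. On a complete graph this follows from \eqref{eq:closed}. On a vertex-transitive graph with $\beta\ge d$, it holds because $F^t$ is positive semidefinite with constant diagonal.

On a ring with $n\ge4$, one argues as in \cite[Lemma~5]{GG}. For $0\le r<\lfloor n/2\rfloor$, let $D_r(t)$ be the value of $u(t)$ at distance $r$ from the radical minus its value at distance $r+1$. Put $D_r=0$ for other $r$. In the stated range,
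$$
wD_r(t+1)=D_{r-1}(t)+\kappa_rD_r(t)+D_{r+1}(t),\qquad \kappa_r\in\{\beta-1,\beta\}.
$$
Hence all the $D_r(t)$ remain nonnegative.
\end{proof}

By Lemmas~\ref{lem:bounds}~ii) and \ref{lem:persist}~ii), the case left undecided by Theorem~\ref{th:ual} can arise only for $\frac{w}{(w-1)(d+1)}<\tau\le\frac1d$.

\section{General graphs}
\label{sec:gen}

From now on the degrees are unrestricted. A result valid for both activity levels is given first, and the WAL setting is then examined further.

\subsection{Limit cycles}

The thresholds converge, but they may cross an attainable activity level at arbitrarily late times, and their limit may coincide with such a level. For this reason, the bounds known for constant thresholds do not apply directly. The proof below combines the energy function of \cite{GFP} with an estimate of the energy that the moving thresholds can supply.

\begin{theorem}
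\label{th:period}
There is an absolute constant $K$ such that, on every connected graph, in both settings, and for all $\beta>0$ and $\tau\in(0,1)$,
\begin{equation}
\label{eq:count}
\sum_{t\ge0}\|a(t+2)-a(t)\|_1\le Kn^2 .
\end{equation}
In particular, $a(2t)$ and $a(2t+1)$ are eventually constant. For a fixed graph, setting and $\beta$, their limits are componentwise nonincreasing in $\tau$, so $(0,1)$ splits into at most $2n+1$ intervals (possibly single points) on which both limits are constant.
\end{theorem}

\begin{proof}
Each $x_i(t)$ is nondecreasing in $\tau$. By induction on $t$ in \eqref{eq:rule}, $a(t)$ is nonincreasing in $\tau$. It remains to prove \eqref{eq:count}.

Suppose first that $b\ge2n$, so that $b=\beta\ge4$. If no ordinary agent is ever active, only the radical can switch, and only once. Otherwise $H(\frac1{\beta+1})\ne\{1\}$ by Lemma~\ref{lem:closure}~i), and $\tau\le\frac2{\beta+1}$ by Lemma~\ref{lem:bounds}. Then $x_i(t)\le\tau(\beta+n)\le3\le\beta$, and nobody withdraws. In both cases the sum is at most $2n$.

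Let now $b<2n$. The function $\psi(s)=\lfloor s\rfloor+\lceil s\rceil$ is strictly increasing on the set $\Lambda=\mathbb{Z}\cup(b+\mathbb{Z})$, which contains all possible inputs. Define
$$
M=\psi(b)I+2A,\qquad y_i(t)=\psi\big(\min\{s\in\Lambda:s\ge x_i(t)\}\big)-\tfrac12 .
$$
The image under $\psi$ of the input of $i$ at time $t$ is the integer $(Ma(t-1))_i$. Hence $(Ma(t-1)-y(t))_i$ is at least $\frac12$ if $a_i(t)=1$, and at most $-\frac12$ if $a_i(t)=0$. Also, $y_i(t)$ is a nondecreasing function of $x_i(t)$, and
\begin{equation}
\label{eq:round}
-\tfrac32<y_i(t)-2x_i(t)<\tfrac52 .
\end{equation}
For $t\ge2$, let
$$
E(t)=-a(t)'Ma(t-1)+y(t)'a(t)+y(t-1)'a(t-1).
$$
Since $b<2n$, one has $|E(t)|=O(n^2)$. By the symmetry of $M$,
\begin{align}
E(t+1)-E(t)&=-\big(a(t+1)-a(t-1)\big)'\big(Ma(t)-y(t+1)\big)+\big(y(t+1)-y(t-1)\big)'a(t-1)\nonumber\\
&\le-\tfrac12\|a(t+1)-a(t-1)\|_1+\|y(t+1)-y(t-1)\|_1 . \label{eq:energy}
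\end{align}

Let $W=\mathrm{diag}(w_i)$, and let $\lambda_l\in[-1,1]$ and $v_l$ be the eigenvalues and orthonormal eigenvectors of the symmetric matrix $W^{1/2}FW^{-1/2}$. Then
\begin{equation}
\label{eq:spec}
u_i(t)=\sqrt{w_1/w_i}\ \sum_l\lambda_l^t\,v_l(i)\,v_l(1).
\end{equation}
One has $\sum_{t\ge0}|\lambda_l^{t+2}-\lambda_l^t|\le2$ and $\sum_l|v_l(i)v_l(1)|\le1$. Therefore
\begin{equation}
\label{eq:var}
\sum_{t\ge1}|x_i(t+2)-x_i(t)|\le2(b+d_i)\sqrt{w_1/w_i}\le6n .
\end{equation}
In the WAL setting, the last step holds because the middle term is $2\sqrt{w_1w_i}$. In the UAL setting, it follows from $1+d_i\le2d_i$ and $w_1/w_i\le n/d_i$.

Fix $e\in\{1,2\}$. By \eqref{eq:spec}, the difference $x_i(2r+e+2)-x_i(2r+e)$, $r\ge0$, is a linear combination of at most $n$ exponentials $(\lambda_l^2)^r$ with positive bases. By Rolle's theorem, such a function of $r$ vanishes identically or has at most $n-1$ real zeros. So the sequence $(x_i(2r+e))_{r\ge0}$ consists of at most $n$ monotone runs. On each run $y_i$ is monotone too, and by \eqref{eq:round} its variation is at most $4$ plus twice that of $x_i$. Together with \eqref{eq:var}, this gives
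$$
\sum_{t\ge1}|y_i(t+2)-y_i(t)|\le12n+8n .
$$
Summing \eqref{eq:energy} over $t\ge2$ now bounds the terms of \eqref{eq:count} with $t\ge1$ by $O(n^2)$ in total. The term $t=0$ is at most $n$.
\end{proof}

\subsection{Weighted activity level}

Extending the quantities used for the ring in \cite{GG}, put $q_i=\inf_t(1-u_i(t))$. Let $\bar q_i$ be the smallest $q\in\{q_1,\dots,q_n\}$ such that $i\in\cl(\{j:q_j\le q\})$. These numbers depend only on the graph and on $\beta$. If $\beta\ge1$, Lemma~\ref{lem:bounds} gives $\bar q_i\ge1/2$ for ordinary $i$.

\begin{theorem}
\label{th:sandwich}
Consider the WAL setting on a connected graph. Let $\beta\ge2$, or let the graph be regular and $\beta\ge1$. For every ordinary agent $i$:
\begin{itemize}
\item[i)] if $\tau<\frac1{(\beta+\Delta)\,\bar q_i}$, then $i$ is active at all sufficiently large times;
\item[ii)] if $\tau>\frac1{(\beta+\delta)\,\bar q_i}$, then $i$ is never active.
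\end{itemize}
\end{theorem}

\begin{proof}
Take $\sigma^-=1/(\beta+\Delta)$ and $\sigma^+=1/(\beta+\delta)$.

i) Every $j$ with $q_j\le\bar q_i$ lies in $H(\sigma^-)$. Hence $i\in\cl(H(\sigma^-))$, and in particular $H(\sigma^-)\ne\{1\}$. On a regular graph, Theorem~\ref{th:wal} concludes. If $\beta\ge2$, Lemma~\ref{lem:bounds} gives $x_j(t)\le2\sigma^-w_j\le\beta$ for all $j$ and $t$. So nobody withdraws, and Lemma~\ref{lem:closure}~ii) applies.

ii) Every $j\in H(\sigma^+)$ has $q_j\le\sigma^+/\tau<\bar q_i$. Hence $i\notin\cl(H(\sigma^+))$, and Lemma~\ref{lem:closure}~i) applies.
\end{proof}

The two bounds coincide on regular graphs, and on any fixed graph their ratio tends to one as $\beta\to\infty$.

By Theorem~\ref{th:wal}, $\beta\ge1$ excludes persistent oscillations on regular graphs. The next result gives the order of the self-confidence that excludes them on all graphs.

\begin{theorem}
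\label{th:cube}
Consider the WAL setting.
\begin{itemize}
\item[i)] On every connected graph, if $\beta\ge\Delta^{1/3}+2$, then for every $\tau\in(0,1)$ no ordinary agent ever withdraws, and $\ai$ exists.
\item[ii)] There is $n_0$ such that, for every $n\ge n_0$ and every $0<\beta\le n^{1/3}/11$, there are a connected graph with $n$ agents and a nonempty open interval of values of $\tau$ for which $a(t)$ does not converge.
\end{itemize}
\end{theorem}

\begin{proof}
i) The assumption implies $\beta\ge3$ and $\Delta\le(\beta-2)^3\le\beta^3-2\beta$. Suppose that some ordinary agent withdraws. Let $t'$ be the earliest time at which this happens, let $i$ be such an agent, and let $t<t'$ be the time of its activation. The ordinary neighbors of $i$ that are active at time $t-1$ are still active at time $t'-1$, so $m_i(t'-1)\ge m_i(t-1)-1$. By \eqref{eq:rule},
$$
m_i(t-1)\ge\tau w_i(1-u_i(t)),\qquad \beta+m_i(t'-1)<\tau w_i ,
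$$
and therefore
\begin{equation}
\label{eq:dip}
\tau w_iu_i(t)>\beta-1 .
\end{equation}
Since an ordinary agent has been active, $H(\frac1{\beta+1})\ne\{1\}$ by Lemma~\ref{lem:closure}~i), and Lemma~\ref{lem:bounds}~iii) applies. If $d_1\ge\beta^2$, then
$$
\tau w_iu_i(t)\le\frac{\beta+\Delta}{\beta(\beta+1)}\le\beta-1 .
$$
If $d_1\le\beta^2$, then \eqref{eq:rev} and Lemma~\ref{lem:bounds}~i) give
$$
\tau w_iu_i(t)=\tau w_1(F^t)_{1i}\le\frac{1+\beta}2\le\beta-1 .
$$
Both contradict \eqref{eq:dip}.

The ordinary actions, and hence $m_1(t)$, are thus eventually constant. If the radical switched infinitely often, $x_1(t)$ would be at most $m_1$ infinitely often and larger than $m_1+\beta$ infinitely often. This is impossible because $x_1(t)$ converges.

\smallskip
ii) The graph is built so that a group $X$ withdraws at time $3$. As a result, a group $Z$ is active for exactly one step, and this pulse starts an oscillation between two groups $P$ and $Q$.

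Let $k=\lceil n^{1/3}/11\rceil$, so that $\beta\le k$ and $n=(1331+o(1))k^3$. Put $\tau=1/(4k)$ and $h=108k^2$. All asymptotic estimates are for $n\to\infty$, uniformly in $\beta\in(0,k]$ and in $t$.

\emph{The graph.} The ordinary agents are divided into groups $L,C,J,X,Z,P,Q,R$, with
$$
|L|=144k^3,\qquad |C|=432k^3,\qquad |Z|=4k^2,\qquad |X|=|P|=|Q|=2k .
$$
The size of $J$ is fixed below, and $R$ contains the remaining agents. The edges are the following.
\begin{itemize}
\item[-] The radical is adjacent to all of $L\cup C\cup J$.
\item[-] Each agent of $X$ is adjacent to all of $L\cup J\cup Z$.
\item[-] $L$ is partitioned into cliques of size $3k$, and $C$ into cliques of size $k$. The group $R$ is a clique.
\item[-] $Z$ is partitioned into $4k$ blocks of size $k$, and $C$ into $4k$ blocks of size $h$. Corresponding blocks are completely joined.
\item[-] Each agent of $P$ has $2k$ neighbors in $Z$, and these sets partition $Z$. The groups $P$ and $Q$ are completely joined.
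\item[-] Each agent of $P\cup Q$ is joined to enough agents of $R$ to have degree $6k^2$. Each agent of $Z$ is joined to enough agents of $R$ to have degree $d_Z$, fixed below.
\end{itemize}
The weights $w_i$ are constant on each group other than $R$. In particular,
$$
w_L=\beta+5k,\qquad w_C=\beta+2k,\qquad w_J=\beta+2k+1,\qquad w_X=\beta+|L|+|Z|+|J|,
$$
and $w_Z=\beta+d_Z$. Define
$$
\rho_L=\frac{\beta+3k-1}{w_L},\qquad \rho_C=\frac{\beta+k-1}{w_C},\qquad D_X=\frac{\tau|L|}{w_L},\qquad D_Z=\frac{\tau h}{w_C}.
$$
For $k\ge5$ one has $\rho_L\le\frac23$, $\frac25\le\rho_C\le\frac23$, $6k\le D_X\le8k$ and $9\le D_Z\le14$. Since $\rho-\rho^3\ge\frac13$ on $[\frac25,\frac23]$,
\begin{equation}
\label{eq:gaps}
(1-\rho_L)D_X\ge2k,\qquad (\rho_C-\rho_C^3)D_Z\ge3 .
\end{equation}
By solving two linear equations and rounding, choose the integers $|J|$ and $d_Z$ so that
\begin{equation}
\label{eq:tune}
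\tau w_X=|J|+D_X-\tfrac k2+O(1),\qquad \tau w_Z=h+2k-1+\rho_CD_Z+O(1/k).
\end{equation}
Then $|J|=(36+o(1))k^2$, $d_Z=(432+o(1))k^3$ and $|R|=(755+o(1))k^3$. For large $n$ the graph therefore exists, and it is connected.

\emph{The thresholds.} Since $\max_iu_i(1)\le1/(2k)$, one has $u_i(t)\le1/(2k)$ for all $i$ and all $t\ge1$. Hence, for $t\ge1$,
\begin{equation}
\label{eq:easy}
\begin{aligned}
&x_i(t)\le\tfrac34+o(1)\ \text{ on } C\cup J, &\qquad& x_i(t)\ge\tfrac54-o(1)\ \text{ on } L,\\
&x_i(t)=\tfrac32k+O(1)\ \text{ on } P\cup Q, && x_i(t)\ge100k^2\ \text{ on } R .
\end{aligned}
\end{equation}
The estimates on $X$ and $Z$ use the recursion
\begin{equation}
\label{eq:rec}
w_iu_i(t+1)=\beta u_i(t)+\sum_{j\in\N_i}u_j(t).
\end{equation}
Since $u_1(1)=O(k^{-2})$, every $l\in L$ has $u_l(1)=1/w_L$ and $u_l(2)=\rho_L/w_L+O(k^{-3})$. For $i\in X$ and $t\ge1$, the terms of \eqref{eq:rec} that do not come from $L$ add up to $O(k)$. Thus $\tau w_Xu_i(2)=D_X+O(1)$ and $\tau w_Xu_i(3)=\rho_LD_X+O(1)$. By \eqref{eq:gaps} and \eqref{eq:tune},
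\begin{equation}
\label{eq:X}
x_i(2)=|J|-\tfrac k2+O(1),\qquad x_i(3)\ge|J|+\tfrac32k-O(1),\qquad i\in X .
\end{equation}

Let $t\ge1$. The weight $w_1$ and the weights on $R\cup Z$ are all of order $k^3$, so \eqref{eq:rev} gives $\sum_{j\in R\cup Z}u_j(t)=O(1)$. Also $\sum_{j\in X\cup P\cup Q}u_j(t)=O(1)$. By \eqref{eq:rec}, and since $u(1)$ vanishes on $R\cup Z$, it follows that $u_i(t)=O(k^{-3})$ on $R$. Consequently,
\begin{equation}
\label{eq:Zrec}
w_Zu_z(t+1)=\sum_{c\in\N_z\cap C}u_c(t)+O(1),\qquad z\in Z,
\end{equation}
and in particular $u_z(t)=O(k^{-2})$ on $Z$.

For $c\in C$, the radical and the $k$ neighbors in $Z$ therefore contribute $O(1/k)$ to \eqref{eq:rec}. The error $\varepsilon_t=\max_{c\in C}|u_c(t)-\rho_C^{t-1}/w_C|$ thus satisfies $\varepsilon_1=0$ and $\varepsilon_{t+1}\le\rho_C\varepsilon_t+O(k^{-2})$. As $\rho_C\le\frac23$, one gets $\varepsilon_t=O(k^{-2})$. Substituting in \eqref{eq:Zrec} and using \eqref{eq:tune},
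\begin{equation}
\label{eq:Z}
x_z(t)=h+2k-1+(\rho_C-\rho_C^{t-2})D_Z+O(1/k),\qquad z\in Z,\ t\ge2 .
\end{equation}
This is always $h+2k+O(1)$. It equals $h+2k-1+o(1)$ for $t=3$, and by \eqref{eq:gaps} it is at least $h+2k+2-o(1)$ for all $t\ge5$.

\emph{The actions.} An agent of $R$ has at most $4k^2+4k$ neighbors outside $R$, so by \eqref{eq:easy} no agent of $R$ is ever active. For large $n$, the estimates \eqref{eq:easy}, \eqref{eq:X} and \eqref{eq:Z} force the following evolution.
\begin{itemize}
\item[-] At $t=1$, the active ordinary agents are exactly those of $C\cup J$.
\item[-] At $t=2$, the group $C$ is kept active by its cliques. The agents of $L$ have input at most $1$ and stay inactive. Those of $X$ have input $|J|$ and become active. Those of $Z$ have input $h$ and stay inactive. The groups $P$ and $Q$ have input $0$.
\item[-] At $t=3$, the agents of $X$ have input at most $|J|+\beta\le|J|+k$ and withdraw. Those of $Z$ have input $h+2k$ and become active. The groups $P$ and $Q$ have input $0$.
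\item[-] At $t=4$, the agents of $Z$ have input at most $h+\beta\le h+k$ and withdraw. Those of $P$ have input $2k$ and become active. The group $Q$ has input $0$.
\item[-] At every $t\ge5$, by induction, the agents of $Z$ have input at most $h+2k+1$ and stay inactive. Of the groups $P$ and $Q$, the one that was active has input $\beta\le k$ and withdraws. The other has input $2k$ and becomes active.
\end{itemize}
Hence $P$ and $Q$ alternate forever.

Every comparison above holds with a margin of at least $1/5$, uniformly in $t$. On the same graph, replacing $\tau$ by $\tau'$ changes $x_i(t)$ by at most $w_i|\tau'-\tau|$. The oscillation therefore persists for all $\tau'$ close enough to $1/(4k)$.
\end{proof}

\begin{remark}
Item i) relies on the initial condition \eqref{eq:ic}. If all thresholds equal $1/2$ and exactly one side of $K_{d,d}$ is initially active, the WAL dynamics oscillate for every $\beta<d=\Delta$. So no convergence criterion valid for all initial conditions can give the exponent $1/3$.
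\end{remark}

\section{Conclusions}
\label{sec:concl}

The asymptotic analysis of \cite{GG} has been extended from three topologies to general connected networks. In the WAL setting with $\beta\ge1$, the outcome on a regular graph is obtained in two separate steps: the linear dynamics select a set of agents, and a bootstrap closure completes it. On general graphs, the limit has period at most two in both settings. In the WAL setting, the self-confidence that guarantees an equilibrium on all networks grows as the cube root of the population size.

Some questions remain open. The exact formula does not cover $\beta<1$, nor the star in the UAL setting or with $\beta<\sqrt{n-1}$. For complete graphs and stars these regimes are treated in \cite{GG}, and a comparable description for all regular graphs with $\beta<1$ is missing. Theorem~\ref{th:ual} does not decide the case in which the radical withdraws exactly when its first follower becomes active. On irregular graphs, Theorem~\ref{th:sandwich} leaves a gap of ratio $(\beta+\Delta)/(\beta+\delta)$. Finally, Theorem~\ref{th:cube} places the coefficient of $n^{1/3}$ between $1/11$ and $1$, but does not determine it.

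\end{document}
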